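# Smooth Transformers are Exactly Third-Order In-Context Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention can solve a well-conditioned regression problem in context to accuracy $\epsilon$ with $O(\log\log 1/\epsilon)$ layers. Can softmax, MLPs and normalization do better? We answer this for bidirectional transformers with analytic components and no positional encodings, whose attention output has dimension subquadratic in the number $d$ of features. Whatever the weights and the size of the MLPs, $L$ layers implement at most $3^L-1$ steps of gradient descent, and this is attained. With $T$ passes of continuous chain of thought, the exact number is $T(3^L-1)$. The same limit governs the worst-case approximation of ridge regression, and of the Bayes predictor for unknown noise, by any algorithm. With polynomially bounded parameters and $\log(1/\epsilon)$ up to a power of $d$, the optimal depth for ridge regression is $\log_3\log(1/\epsilon)\pm O(\log\log d)$. The proofs use no complexity-theoretic conjecture. They show that, near a repeated token, every smooth transformer acts as a linear transformer whose weights see the data through a narrow channel.

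## 1 Introduction

Transformers can learn from examples placed in their input. Linear regression is the standard setting for studying this ability (Garg et al., 2022), and the leading explanation is that the forward pass runs an optimization algorithm (Akyürek et al., 2023; von Oswald et al., 2023).

The first constructions used a layer for each gradient step. Vladymyrov et al. (2024) proved that a linear transformer called GD$^{++}$ is much faster: it solves least squares with condition number $\kappa$ in $O(\log\kappa+\log\log1/\epsilon)$ layers. They also found that training on mixed noise levels produces more intricate, adaptive algorithms. They left open how close such algorithms are to optimal, and what happens in richer architectures.

This paper asks how fast a transformer can be. For linear attention the output is a polynomial of degree at most $3^L$, which gives a lower bound. That argument fails for softmax, MLPs and normalization, where a single layer already has terms of every degree. Lower bounds for deep bidirectional networks of this kind also face a barrier from circuit complexity (Chen et al., 2024).

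We find the exact limit for *smooth* transformers, those built from analytic maps that treat the examples symmetrically. This class includes softmax encoders with GELU or SwiGLU MLPs and LayerNorm, without positional encodings. Let $W$ be the output dimension of an attention layer. Up to depth $\frac13\log_3(d^2/W)-O(1)$, and with enough examples, we prove the following.

- **An exact count.** $L$ layers implement $3^L-1$ gradient steps, and not one more. Chain of thought multiplies this number only by the number of passes (Theorem 5.1).
- **A depth hierarchy.** An $L$-layer smooth transformer needs $W=\Omega(d^2/27^L)$ to reproduce GD$^{++}$ with $L+1$ layers (Corollary 5.2).
- **The optimal rate.** No algorithm, gradient-based or not, has order of convergence above three per layer, for fixed or mixed noise. Order three is attained (Theorems 5.3, 5.4 and 5.6).

To our knowledge, these are the first tight depth bounds for in-context regression that cover multi-layer bidirectional softmax attention with MLPs. Like the guarantee for GD$^{++}$, they are worst-case statements.

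## 2 Preliminaries

This section defines the networks and the predictors they are asked to compute. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.1 Smooth transformers and in-context learning

A prompt $Z$ consists of examples $e_i=(x_i,y_i)\in\mathbb R^{d+1}$ for $i=1,\dots,n$ and a query $x\in\mathbb R^d$. It has $D=n(d+1)+d$ coordinates. We write

$$
G=\sum_{i=1}^n e_ie_i^\top=\begin{pmatrix}\Sigma&\alpha\\ \alpha^\top&\lambda\end{pmatrix}.
$$

A *smooth transformer* with $L\ge1$ layers, $T\ge 1$ passes and width $W$ starts from states $h_i^0=\iota(e_i)$ and $q^0=\tilde\iota(x)$. For $l=0,\dots,L-1$, the examples are updated by

$$
m_i^l=\sum_{j=1}^n\psi^l(h_i^l,h_j^l),\qquad h_i^{l+1}=\phi^l(h_i^l,m_i^l,q^l). \tag{1}
$$

For $\nu=0,\dots,TL-1$ and $l=\nu\bmod L$, the query is updated by

$$
\tilde m^\nu=\sum_{j=1}^n\tilde\psi^\nu(q^\nu,h_j^l),\qquad q^{\nu+1}=\tilde\phi^\nu(q^\nu,\tilde m^\nu). \tag{2}
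$$

The prediction is $\hat y(Z)=q^{TL}\in\mathbb R$. The *messages* $m_i^l$ and $\tilde m^\nu$ lie in $\mathbb R^W$, while the states may have any dimension. The maps may depend on $n$ and $d$. Each must be real analytic near the value it receives on the zero prompt, and is otherwise arbitrary. Throughout,

$$
N=T(3^L-1),\qquad \Lambda_l=(3^l-1)/2 .
$$

A linear attention head is $\psi(a,b)=\langle W_Qa,W_Kb\rangle W_Vb$. A softmax head is $\psi(a,b)=e^{\langle W_Qa,W_Kb\rangle}(W_Vb,1)$, with the division done by $\phi$. So $H$ heads of value dimension $d_v$ give $W\le H(d_v+1)$. Residual connections, MLPs, normalization and attention paid to the query all belong to $\phi$ and $\tilde\phi$.

An ordinary forward pass has $T=1$. Larger $T$ covers continuous chain of thought, in which each new token reads the cached states of the examples. All generated tokens are stored in $q$.

### 2.2 Spectral estimators

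For a real power series $g(s)=\sum_kg_ks^k$ converging near zero, the *spectral estimator with filter $g$* is

$$
f(Z)=x^\top g(\Sigma)\alpha .
$$

Consider $k$ steps of gradient descent on the least squares or ridge objective, started at zero, with fixed nonzero step sizes. The result is a spectral estimator whose filter is a polynomial of degree exactly $k-1$. The same holds with momentum. We therefore call any spectral estimator with a filter of degree $k-1$ a *$k$-step method*.

### 2.3 Noisy regression with fixed and mixed variance

We use the model of Vladymyrov et al. (2024). The vectors $w,x_i,x$ are standard Gaussian, and $y_i=\langle w,x_i\rangle+\xi_i$ with $\xi_i\sim\mathcal N(0,\sigma^2)$. The level $\sigma$ is drawn once per prompt from a prior $p$, which we assume has compact support in $(0,\infty)$.

Let $\pi(d\sigma)\propto\sigma^{-n}p(d\sigma)$. By Bayes' rule, the optimal predictor of $\langle w,x\rangle$ under squared loss is

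$$
f(Z)=\frac{\mathbb E_\pi[\ell_\sigma\,x^\top(\Sigma+\sigma^2I)^{-1}\alpha]}{\mathbb E_\pi[\ell_\sigma]},\qquad
\ell_\sigma=\frac{\exp\big(-\frac{\lambda-\alpha^\top(\Sigma+\sigma^2I)^{-1}\alpha}{2\sigma^2}\big)}{\det(I+\Sigma/\sigma^2)^{1/2}} . \tag{3}
$$

For fixed noise this is ridge regression. For mixed noise it is not a spectral estimator, but we still assign it the filter $g(s)=\mathbb E_\pi(s+\sigma^2)^{-1}$. Thus $g_k=(-1)^k\mathbb E_\pi\sigma^{-2k-2}\ne0$. A *target* is either a spectral estimator or a predictor of the form (3).

## 3 Related work

**In-context learning as optimization.** Transformers can implement gradient descent (Akyürek et al., 2023; von Oswald et al., 2023), selection among noise levels (Bai et al., 2023), and Newton-type iterations (Fu et al., 2024; Giannou et al., 2024; Vladymyrov et al., 2024). Huang et al. (2025) obtain multi-step gradient descent from chain of thought. Our constructions follow this line. They combine fast summation of a Neumann series with a standard device from Lanczos quadrature: one inner product doubles the degree (Golub and Meurant, 2010). Our main contribution is the matching lower bound.

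**Lower bounds for in-context regression.** The closest result is by Gatmiry et al. (2024). They prove that $\Omega(\log\kappa)$ layers are needed for linear or ReLU attention without MLPs. The degree growth $3^L$ of linear attention appears already in Levine et al. (2020). Liu et al. (2025) observe that trained softmax models fall short of high precision, and prove an obstruction for one layer.

**Lower bounds for general transformers.** Standard techniques treat one layer (Sanford et al., 2023; Kozachinskiy, 2024), rely on conjectures (Merrill and Sabharwal, 2023), or use causal masking and finite precision (Chen et al., 2024). We use analyticity and symmetry instead. Symmetry is natural for regression, and is built into prior-fitted networks (Müller et al., 2022).

**Analytic and algebraic methods.** Power series have been used to separate shallow from deep networks (Rolnick and Tegmark, 2018) and Deep Sets from relational networks (Zweig and Bruna, 2022). Dawar et al. (2026) study depth hierarchies for symmetric algebraic circuits. Our proof draws on three existing ideas: propagating a value, a Jacobian and a Laplacian through a network (Li et al., 2024); restricting to the common zeros of a few intermediate polynomials (Kumar, 2019); and bounding the rank of an extreme point (Pataki, 1998).

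## 4 Smooth transformers maintain a linear transformer at every layer

Call a prompt *balanced* if, for some $r\le n/2$, vectors $z_a\in\mathbb R^{d+1}$ and small scalars $t_a$,

$$
e_{2a-1}=t_az_a,\qquad e_{2a}=-t_az_a\quad(a\le r),\qquad e_i=0\quad(i>2r). \tag{4}
$$

To second order in each $t_a$, a smooth transformer sees such a prompt only through $G$, and only by evaluating a few polynomials in $G$. Below, $G$ ranges over complex symmetric matrices.

**Theorem 4.1.** *For every smooth transformer there is a function $F(G,x)$, holomorphic near $(0,0)$, with the following properties.*

*(a) On balanced prompts, $\hat y(Z)$ and $F(G,x)$ have the same power series in $(t_1,\dots,t_r,x)$ modulo $t_1^3,\dots,t_r^3$.*

*(b) $F$ is a holomorphic function of $x$ and of vectors $u^0,\dots,u^{TL-1}\in\mathbb C^{2W}$ that satisfy*

$$
u^\nu=P_\nu(x,u^0,\dots,u^{\nu-1};G).
$$

*Here $P_\nu$ is a polynomial in $G$ of degree at most $3^{\nu\bmod L}$, with coefficients holomorphic in its other arguments.*

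The vectors $u^\nu$ are the messages received by a zero example and by the query. Once they are fixed, the Jacobian $J^l$ of a token's state follows a cubic recursion driven by $J^lG(J^l)^\top$, as in a linear transformer. The nonlinear components act only by choosing the weights of this recursion as functions of the messages.

There are far fewer messages than entries of $\Sigma$, so we can vary $\Sigma$ while freezing all of them.

**Lemma 4.2.** *There are at most $WN$ homogeneous polynomials of positive degree on complex symmetric $d\times d$ matrices with the following property. If $\Sigma_0$ is a common zero, then the matrix $\nabla_x\nabla_\alpha F$, evaluated at $G=\operatorname{diag}(t\Sigma_0,0)$ and $x=0$, is a polynomial in $t$ of degree at most $N-1$.*

For a spectral estimator the same matrix is $\sum_k g_kt^k\Sigma_0^k$. To tell the two apart we need a common zero with $\Sigma_0^k$ far from zero. The next lemma supplies one, however badly conditioned the equations are.

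**Lemma 4.3.** *If $2Qk^2\le d^2$, then any $Q$ homogeneous polynomials of positive degree on complex symmetric $d\times d$ matrices have a common zero $\Sigma_0$ with $\|\Sigma_0\|_{\rm op}=\|\Sigma_0^k\|_{\rm op}=1$.*

Write $\|\nabla^K\Delta(0)\|$ for the supremum of $|\nabla^K\Delta(0)[v_1,\dots,v_K]|$ over real directions with $\|v_i\|_\infty\le1$. The three results above give a gap that does not depend on the weights.

**Theorem 4.4.** *Suppose that $k\ge N$ and*

$$
n\ge2k+2,\qquad 2(W+1)k^3\le d^2 . \tag{5}
$$

*Then every smooth transformer and every target $f$ satisfy*

$$
\|\nabla^{2k+3}(\hat y-f)(0)\|\ \ge\ |g_k|\,d^{-(2k+3)} .
$$

## 5 Power of depth

We now turn Theorem 4.4 into sharp statements about algorithms, first exact and then approximate.

### 5.1 Gradient descent and GD$^{++}$

**Theorem 5.1.** *Let $f$ be a $k$-step method.*

*(a) If $k\le T(3^L-1)$, then a smooth transformer with $L$ layers, $T$ passes and width $3^Ld$ computes $f$ on all prompts. It uses only linear attention and a bilinear read-out.*

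*(b) If $k>T(3^L-1)$, $n\ge2k$ and $2(W+1)k^3\le d^2$, then no smooth transformer with $L$ layers, $T$ passes and width $W$ computes $f$ on a neighborhood of the zero prompt.*

The number of steps is therefore exponential in depth and linear in the length of the chain of thought. For comparison, a $k$-step method has degree $2k+1$ in the prompt, so a purely linear transformer is limited to $k\le(3^L-1)/2$. All the nonlinear components together raise this ceiling by a factor of exactly two, which is less than one extra layer provides.

**Corollary 5.2.** *Let $n\ge 2\cdot3^L$. Let $f$ be GD$^{++}$ with $L$ preconditioning layers followed by one gradient layer, all with nonzero coefficients. An $L$-layer smooth transformer with $T=1$ that computes $f$ must have $W+1>d^2/(2\cdot27^L)$.*

This $f$ has one head and embedding dimension $d+1$. It is the network that Vladymyrov et al. (2024) use to prove their convergence theorem.

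### 5.2 Understanding accuracy: the optimal order is three

A trained network need not run any recognizable method, so we also need a bound for approximate solutions. Call a function of the prompt *$M$-regular* if it extends holomorphically to $\{Z\in\mathbb C^D:\|Z\|_\infty<1/M\}$ with modulus at most $M$. Every smooth transformer and every target is $M$-regular for all large $M$.

**Theorem 5.3.** *Assume (5) with $k=N$. Let $f$ be a target, and let $M\ge24D$ be such that $\hat y-f$ is $M$-regular and $|g_N|\ge M^{-(2N+3)}$. Then for every $0<\rho\le M^{-8}$,*

$$
|\hat y(Z)-f(Z)|>(\rho/M^6)^{2N+3}
$$

*on more than half of the cube $[-\rho,\rho]^D$. In particular, the error on $[-M^{-8},M^{-8}]^D$ exceeds $M^{-14(2N+3)}$ at some prompt.*

The exponent $2N+3$ is optimal for fixed noise. For mixed noise it is optimal up to one layer.

**Theorem 5.4.** *(a) For ridge regression $f$ with any $\sigma>0$, there is a smooth transformer with $L$ layers, $T$ passes and width $6d$ such that*

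$$
f(Z)-\hat y(Z)=x^\top(-\Sigma/\sigma^2)^N(\Sigma+\sigma^2I)^{-1}\alpha=O(\|Z\|^{2N+3}).
$$

*(b) Let $d\ge2$, $T=1$ and $N=3^L-1$. For every predictor (3), a smooth transformer with $L+1$ layers and width $3^{L+1}d$ has error $O(\|Z\|^{2N+3})$ as $Z\to0$.*

We next bound $M$ for concrete architectures. A *standard transformer* has $T=1$, an affine embedding, an affine read-out and $L$ residual blocks. Each block has multi-head softmax or linear attention, followed by a plain or gated MLP with one hidden layer. The activation is GELU, SiLU, tanh or the sigmoid. Biases are allowed, and so are LayerNorm and RMSNorm with a stabilizing constant $\epsilon_0>0$.

For $B\ge2$, we call the network *$B$-bounded* if $B$ bounds $n$, $d$, all internal dimensions, $1/\epsilon_0$, the magnitudes of the weights, and the magnitudes of the residual stream entries on the zero prompt. In a pre-norm network, the other bounds already force these entries to be at most $LB^C$.

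**Lemma 5.5.** *A $B$-bounded standard transformer is $B^{CL}$-regular. If $n,d\le B$ and $p$ is supported in $[1/B,B]$, then (3) is $B^C$-regular and $|g_k|\ge B^{-2k-2}$.*

Under (5) with $k=N$, every such transformer therefore differs from the Bayes predictor by at least $B^{-CL3^L}$ on some prompt. This determines the optimal depth for ridge regression. Let $\mathcal P$ be the set of prompts with $\|\Sigma\|_{\rm op}\le\frac12$, $\lambda\le1$ and $\|x\|_2\le1$.

**Theorem 5.6.** *Fix $\gamma\in(0,1)$ and $a\ge2$. Let $d$ be large, $d\le n\le d^a$ and $0<\epsilon\le\frac12$. Let $L^*$ be the least depth of a $d^a$-bounded standard transformer with $W\le d^{2-\gamma}$ that approximates ridge regression with $\sigma=1$ to error $\epsilon$ on $\mathcal P$. Then*

$$
\min\Big\{\log_3\log\tfrac1\epsilon-2\log_3\log d,\ \tfrac\gamma3\log_3d\Big\}-O_a(1)\ \le\ L^*\ \le\ \Big\lceil\log_3\big(1+\log_2\tfrac1\epsilon\big)\Big\rceil .
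$$

So $L^*=\log_3\log(1/\epsilon)\pm O(\log\log d)$ when $\log(1/\epsilon)\le d^{\gamma/3}$. Moreover, $L^*=\Theta(\log\log1/\epsilon)$ throughout the range $\log^3d\le\log(1/\epsilon)\le d^a$.

### 5.3 Understanding the assumptions

**Width.** With $W=(d+1)(d+2)/2$, one layer sends all of $G$ to the query, which can then evaluate any target. The threshold $W\asymp d^2$ is thus sharp for fixed $L$ and $T$.

**Symmetry.** With positional encodings and $W=n(d+1)$, one layer can copy the whole prompt to the query. For $n=2N+2$ and large $d$, this width satisfies (5). The lower bounds are therefore false as stated without symmetry.

**Regularity.** The bound on uniform error must depend on $M$. Sums of $2n(d+1)+1$ analytic features can separate all multisets of $n$ points in $\mathbb R^{d+1}$ (Amir et al., 2023). By the Stone–Weierstrass theorem, one layer of that width with a polynomial read-out approximates (3) arbitrarily well on $\mathcal P$. Theorem 5.3 shows that this forces $M\ge(1/\epsilon)^{\Omega(1)}$ when (5) holds.

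**The base point.** What matters about the zero prompt is that an example is repeated. Take a standard transformer and any prompt made of $s$ arbitrary examples, at least $2k+2$ copies of one more, and a query. Merge the $s$ examples into the query state, which multiplies the width by $s+1$. Perturb only the copies and the query, with feature perturbations orthogonal to all feature vectors in the prompt. On balanced perturbations, ridge regression equals a constant plus the ridge predictor of the perturbation. The proof of Theorem 4.4 uses only balanced perturbations, so it applies at this prompt, with $d-s-2$ in place of $d$.

## 6 Conclusions

For smooth transformers of subquadratic width, a layer can triple the number of optimization steps and can do no more. The doubly exponential convergence found in linear transformers is therefore the true worst-case rate for a much larger class, with softmax attention and arbitrarily large MLPs.

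The results have limits. They do not cover ReLU, positional encodings or causal masks. The hard prompts lie close to repeated examples and are rare under Gaussian data, so we do not obtain a sharp bound on the expected loss. We also leave open the dependence on $\kappa$ for approximate algorithms, and depths beyond $\frac13\log_3(d^2/W)$.

## References

- E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. ICLR, 2023.
- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians. NeurIPS, 2023.
- Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR Izvestija, 1973.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
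- A. Dawar, P. Dwivedi, B. Pago, T. Seppelt. Depth hierarchies for symmetric algebraic circuits. arXiv:2611.23541, 2026.
- D. Fu, T.-Q. Chen, R. Jia, V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. NeurIPS, 2024.
- S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? NeurIPS, 2022.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.
- A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. Lee. How well can transformers emulate in-context Newton's method? Preprint, 2024.
- G. Golub, G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton, 2010.
- J. Huang, Z. Wang, J. Lee. Transformers learn to implement multi-step gradient descent with chain of thought. ICLR, 2025.
- A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.
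- M. Kumar. A quadratic lower bound for homogeneous algebraic branching programs. Computational Complexity, 2019.
- Y. Levine, N. Wies, O. Sharir, H. Bata, A. Shashua. Limits to depth efficiencies of self-attention. NeurIPS, 2020.
- R. Li et al. A computational framework for neural network-based variational Monte Carlo with Forward Laplacian. Nature Machine Intelligence, 2024.
- J. Liu et al. Towards learning high-precision least squares algorithms with sequence models. ICLR, 2025.
- W. Merrill, A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. TACL, 2023.
- S. Müller, N. Hollmann, S. Pineda Arango, J. Grabocka, F. Hutter. Transformers can do Bayesian inference. ICLR, 2022.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Mathematics of Operations Research, 1998.
- D. Rolnick, M. Tegmark. The power of deeper networks for expressing natural functions. ICLR, 2018.
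- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge. Linear transformers are versatile in-context learners. NeurIPS, 2024.
- J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
- A. Zweig, J. Bruna. Exponential separations in symmetric neural networks. NeurIPS, 2022.

## A Proofs from Sections 4 and 5

### A.1 Proof of Theorem 4.1

We construct $F$ by replacing each sum over examples with its second-order expansion. For a function $\chi(e)$ holomorphic near $0\in\mathbb C^{d+1}$, put

$$
\mathcal S_G[\chi]=n\chi(0)+\tfrac12\sum_{i,j}G_{ij}\,\partial_i\partial_j\chi(0).
$$

Extend all maps of the network holomorphically. Starting from $H^0(e)=\iota(e)$ and $q^0=\tilde\iota(x)$, define

$$
\begin{aligned}
\mu^l(a)&=\mathcal S_G[\psi^l(a,H^l(\cdot))],& H^{l+1}(e)&=\phi^l\big(H^l(e),\mu^l(H^l(e)),q^l\big),\\
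\tilde\mu^\nu&=\mathcal S_G[\tilde\psi^\nu(q^\nu,H^{\nu\bmod L}(\cdot))],& q^{\nu+1}&=\tilde\phi^\nu(q^\nu,\tilde\mu^\nu).
\end{aligned}
$$

In this proof $q^\nu$ denotes the state of this recursion, and the dependence on $(G,x)$ is suppressed. At $(e,G,x)=0$ the recursion reproduces the values of the network on the zero prompt. Hence everything is well defined and holomorphic near that point. Set $F=q^{TL}$.

**Part (a).** Write $\equiv$ for congruence modulo $t_1^3,\dots,t_r^3$. Congruence is preserved by substitution into holomorphic maps. On the prompt (4) we have $\sum_je_j=0$, and every monomial of degree at least three in a single $e_j$ is congruent to zero. Taylor expansion gives

$$
\sum_{j=1}^n\chi(e_j)\equiv\mathcal S_G[\chi],
$$

also when the coefficients of $\chi$ depend holomorphically on $(t,x)$.

Suppose that $h_i^l\equiv H^l(e_i)$ for all $i$, and that the two query states are congruent. The displayed identity gives $m_i^l\equiv\mu^l(H^l(e_i))$ and $\tilde m^\nu\equiv\tilde\mu^\nu$. So the next states are congruent as well. The same argument applies to the query in later passes, and by induction $\hat y\equiv F$.

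**Part (b).** Define

$$
c^l=H^l(0),\quad J^l=\nabla H^l(0),\quad b^l=\tfrac12\sum_{i,j}G_{ij}\partial_i\partial_jH^l(0),\quad S^l=\tfrac12J^lG(J^l)^\top .
$$

Let $u^\nu=(\mu^\nu(c^\nu),\tilde\mu^\nu)$ for $\nu<L$, and $u^\nu=(0,\tilde\mu^\nu)$ for $\nu\ge L$. Let $\mathcal A_\nu$ be the ring of holomorphic functions of $(x,u^0,\dots,u^{\nu-1})$ near their values at $(G,x)=0$.

Since $c^{l+1}=\phi^l(c^l,\mu^l(c^l),q^l)$, induction shows that the entries of $c^l$ are given by elements of $\mathcal A_l$, and those of $q^\nu$ by elements of $\mathcal A_\nu$. In particular $F$ is given by an element of $\mathcal A_{TL}$.

We claim that $J^l,b^l,S^l$ can be written as polynomials in $G$ over $\mathcal A_l$, with

$$
\deg J^l\le\Lambda_l,\qquad \deg b^l\le3^l,\qquad \deg S^l\le 2\Lambda_l+1=3^l .
$$

This is clear for $l=0$. Assume it for $l$. The chain rule gives

$$
\mu^l(a)=n\psi^l(a,c^l)+\partial_2\psi^l(a,c^l)\,b^l+\partial_2^2\psi^l(a,c^l)[S^l], \tag{6}
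$$

where $\partial_2$ differentiates the second argument and brackets denote contraction. Hence $\mu^l$ and its first two derivatives at $a=c^l$ have degree at most $3^l$ over $\mathcal A_l$.

Put $\Psi(a)=\phi^l(a,\mu^l(a),q^l)$, so that $H^{l+1}=\Psi\circ H^l$. The derivatives of $\phi^l$ at $(c^l,\mu^l(c^l),q^l)$ belong to $\mathcal A_{l+1}$, because $\mu^l(c^l)$ is part of $u^l$. The matrix $\Psi'(c^l)$ is affine in $(\mu^l)'(c^l)$. The tensor $\Psi''(c^l)$ is a quadratic expression in $(\mu^l)'(c^l)$ plus a linear one in $(\mu^l)''(c^l)$. Over $\mathcal A_{l+1}$ they therefore have degrees at most $3^l$ and $2\cdot3^l$. Finally,

$$
J^{l+1}=\Psi'(c^l)J^l,\qquad b^{l+1}=\Psi'(c^l)b^l+\Psi''(c^l)[S^l].
$$

These have degrees at most $3^l+\Lambda_l=\Lambda_{l+1}$ and $3^{l+1}$, which proves the claim.

Equation (6) at $a=c^l$ gives the first half of $P_l$. The same equation for $\tilde\psi^\nu$, at $a=q^\nu$ and $l=\nu\bmod L$, gives the second half of $P_\nu$. ∎

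### A.2 Proof of Lemma 4.2

Let $\bar u^\nu$ be the value of $u^\nu$ at $(G,x)=0$. Put $\delta_\nu=3^{\nu\bmod L}$, so that $\sum_\nu\delta_\nu=N/2$. Take the homogeneous parts of degrees $1,\dots,\delta_\nu$ of each coordinate of

$$
\Sigma\mapsto P_\nu\big(0,\bar u^0,\dots,\bar u^{\nu-1};\operatorname{diag}(\Sigma,0)\big).
$$

Over all $\nu$ there are at most $2W\cdot N/2=WN$ such polynomials. Let $\Sigma_0$ be a common zero and $G_0=\operatorname{diag}(\Sigma_0,0)$. By induction on $\nu$, we have $u^\nu=\bar u^\nu$ at $(tG_0,0)$ for all small $t$.

Now fix $v,v'\in\mathbb R^d$ and consider

$$
G=tG_0+sG_1,\qquad G_1=\begin{pmatrix}0&v'\\ v'^\top&0\end{pmatrix},\qquad x=\eta v. \tag{7}
$$

Subscripts $s$ and $\eta$ will denote derivatives at $s=\eta=0$, which are functions of $t$. Let $U=(x,u^0,\dots,u^{\nu-1})$ and $\tau_\nu=\sum_{j<\nu}\delta_j$. We claim that the derivatives of $U$ are polynomials in $t$ with

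$$
\deg U_s\le\tau_\nu-1,\qquad\deg U_\eta\le\tau_\nu,\qquad\deg U_{s\eta}\le2\tau_\nu-1,
$$

where degree $-1$ means the zero polynomial.

This holds for $\nu=0$, where $U=\eta v$. For the inductive step, write $P=P_\nu$. Then

$$
\begin{aligned}
u^\nu_s&=\partial_UP\,U_s+\partial_GP\,[G_1],\\
u^\nu_\eta&=\partial_UP\,U_\eta,\\
u^\nu_{s\eta}&=\partial_UP\,U_{s\eta}+\partial_U^2P\,[U_s,U_\eta]+\partial_U\partial_GP\,[U_\eta,G_1].
\end{aligned}
$$

The derivatives of $P$ are evaluated at $G=tG_0$ and at a value of $U$ that *does not depend on $t$*. They are therefore polynomials in $t$ of degree at most $\delta_\nu$, or $\delta_\nu-1$ when $\partial_G$ occurs. The three displayed quantities have degrees at most $\tau_{\nu+1}-1$, $\tau_{\nu+1}$ and $\delta_\nu+2\tau_\nu-1\le 2\tau_{\nu+1}-1$. This proves the claim.

For $\nu=TL$, the output is a function of $U$ alone, so

$$
F_{s\eta}=\partial_UF\,U_{s\eta}+\partial_U^2F\,[U_s,U_\eta]
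$$

with coefficients independent of $t$. Its degree is at most $2\tau_{TL}-1=N-1$. Since $F_{s\eta}=v^\top(\nabla_x\nabla_\alpha F)v'$ and $v,v'$ are arbitrary, the lemma follows. ∎

### A.3 Proof of Lemma 4.3

The common zeros with operator norm at most $1$ form a compact set containing $0$. Let $\Sigma_0$ maximize the Frobenius norm on this set, and let $r$ be the number of its singular values below $1$. We first show that $r(r+1)/2\le Q$.

By the Takagi factorization, $\Sigma_0=V\operatorname{diag}(I_{d-r},S)V^\top$ with $V$ unitary and $S$ diagonal, $\|S\|_{\rm op}<1$. For every small complex symmetric $r\times r$ matrix $E$, the matrix

$$
\Sigma_0+V\operatorname{diag}(0,E)V^\top
$$

still has operator norm at most $1$.

Suppose that $r(r+1)/2>Q$. The matrices $E$ giving a common zero form a complex algebraic set, of dimension at least $r(r+1)/2-Q\ge1$ at $E=0$. Such a set contains a nonconstant holomorphic disc centered at $0$. We obtain a nonconstant family $\Sigma(\zeta)=\Sigma_0+\sum_{j\ge1}A_j\zeta^j$ of common zeros with norm at most $1$. The mean of $\|\Sigma(\zeta)\|_F^2$ over a small circle $|\zeta|=\theta$ is

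$$
\|\Sigma_0\|_F^2+\sum_{j\ge1}\|A_j\|_F^2\,\theta^{2j}>\|\Sigma_0\|_F^2 .
$$

This contradicts maximality. So $r(r+1)\le2Q\le d^2/k^2$, and hence $kr<d$.

The matrix $\Sigma_0$ preserves the length of every vector in $Y=\ker(I-\Sigma_0^*\Sigma_0)$, a subspace of codimension $r$. Requiring $\Sigma_0^jv\in Y$ for $j=0,\dots,k-1$ imposes at most $kr<d$ linear conditions. A nonzero solution $v$ satisfies $\|\Sigma_0^kv\|=\|v\|$. ∎

### A.4 Proof of Theorem 4.4

Write the target as $f=\Phi(G,x)$, with $\Phi$ holomorphic near zero. Put $\Delta=\hat y-f$, $r=k+1$ and $K=2r+1=2k+3$. We bound one derivative of $F-\Phi$ from both sides.

**From below.** Add $\operatorname{tr}\Sigma,\dots,\operatorname{tr}\Sigma^k$ to the polynomials of Lemma 4.2. There are $Q\le(W+1)k$ in total, so by (5) Lemma 4.3 provides a common zero $\Sigma_0$.

At $G=\operatorname{diag}(t\Sigma_0,0)$ and $x=0$, we have

$$
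\nabla_x\nabla_\alpha\Phi=g(t\Sigma_0)+O(t^{k+1}).
$$

This is immediate for a spectral estimator. For (3), the left side is $\mathbb E_\pi[\ell_\sigma(t\Sigma_0+\sigma^2I)^{-1}]/\mathbb E_\pi[\ell_\sigma]$. The vanishing traces give $\ell_\sigma=\det(I+t\Sigma_0/\sigma^2)^{-1/2}=1+O(t^{k+1})$, uniformly in $\sigma$, and the formula follows.

By Lemma 4.2 and $k\ge N$, the coefficient of $t^k$ in $\nabla_x\nabla_\alpha F$ vanishes. Since $\|\Sigma_0^k\|_{\rm op}=1$, there are standard basis vectors $v,v'$ with $|v^\top\Sigma_0^kv'|\ge1/d$. With $G_0,G_1$ as in (7),

$$
\big|\partial_x\partial_G^r(F-\Phi)(0)[v;G_0,\dots,G_0,G_1]\big|=k!\,|g_k|\,|v^\top\Sigma_0^kv'|\ge|g_k|/d. \tag{8}
$$

**From above.** Take real $z_1,\dots,z_r$ with $\|z_a\|_\infty\le1$. Since $n\ge2r$, we can form the balanced prompt (4) with $x=\eta v$. Write it as $\eta Z_0+\sum_at_aZ_a$, where $\|Z_a\|_\infty\le1$. Its Gram matrix is $G=2\sum_at_a^2z_az_a^\top$. Comparing the coefficients of $\eta\,t_1^2\cdots t_r^2$ by Theorem 4.1(a) gives

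$$
2^r\,\partial_x\partial_G^r(F-\Phi)(0)[v;z_1z_1^\top,\dots,z_rz_r^\top]=2^{-r}\,\nabla^K\Delta(0)[Z_0,Z_1,Z_1,\dots,Z_r,Z_r].
$$

The entries of $G_0$ and $G_1$ have modulus at most $1$. For basis vectors $a,b$ we have

$$
ab^\top+ba^\top=\tfrac12(a+b)(a+b)^\top-\tfrac12(a-b)(a-b)^\top .
$$

So each of $G_0,G_1$ is a complex combination of matrices $zz^\top$, with $z$ real and $\|z\|_\infty\le1$, whose coefficients have total modulus at most $(d+1)(d+2)/2\le4d^2$. By multilinearity, the left side of (8) is at most

$$
(4d^2)^r\,4^{-r}\,\|\nabla^K\Delta(0)\|=d^{2r}\|\nabla^K\Delta(0)\|.
$$

Hence $\|\nabla^K\Delta(0)\|\ge|g_k|d^{-K}$. ∎

### A.5 Proof of Theorem 5.1 and Corollary 5.2

**Part (a).** Let $A_1,A_2$ be polynomials. A linear head with values $A_1(\Sigma)x_j$, keys $A_2(\Sigma)x_j$ and query vector $v$ returns

$$
\sum_jA_1(\Sigma)x_j\,\langle A_2(\Sigma)x_j,v\rangle=A_1(\Sigma)\,\Sigma\,A_2(\Sigma)\,v. \tag{9}
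$$

Suppose that after $l$ layers, example $i$ holds $\Sigma^ax_i$ for all $a\le\Lambda_l$. By (9), one head can multiply a stored vector by any of $\Sigma,\dots,\Sigma^{3^l}$. With $3^l$ heads, each example extends its list to $a\le\Lambda_l+3^l=\Lambda_{l+1}$.

The query keeps two lists, $\Sigma^ax$ and $\Sigma^b\alpha$, and extends both by $3^l$ entries at each step. The exception is the very first step, where it starts the second list by reading $\alpha=\sum_jy_jx_j$. This is a head with value $x_j$, key $y_j$ and constant query. The width used is at most $2\cdot3^{L-1}d$.

At the end the query has all $a\le N/2$ and all $b\le N/2-1$. Inner products give $x^\top\Sigma^j\alpha$ for every $j\le N-1$, and $f$ is a linear combination of these.

**Part (b).** Apply Theorem 4.4 with $k-1\ge N$ in place of $k$, and use $g_{k-1}\ne0$.

**The corollary.** A preconditioning layer of GD$^{++}$ multiplies all feature vectors, including the query, by $I+\omega_l\Sigma'$, where $\Sigma'$ is the Gram matrix of the current example features. After $l$ layers the features are $A_l(\Sigma)x_i$, where

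$$
A_0=1,\qquad A_{l+1}(s)=\big(1+\omega_l\,sA_l(s)^2\big)A_l(s).
$$

Thus $\deg A_l=\Lambda_l$. The gradient layer outputs a nonzero multiple of $x^\top A_L(\Sigma)^2\alpha$, whose filter has degree $3^L-1=N$. By Theorem 4.4 with $k=N$, we must have $2(W+1)N^3>d^2$. ∎

### A.6 Proof of Theorem 5.3

We use two classical inequalities for a real polynomial $P$ of degree at most $j$.

- If $|P|\le\beta$ on at least half of a cube in $\mathbb R^D$, then $|P|\le(8D)^j\beta$ on the whole cube (Brudnyi and Ganzburg, 1973).
- If $P$ is univariate and $|P|\le\beta$ on $[-1,1]$, then Bernstein's growth lemma gives $|P|\le(1+\sqrt2)^j\beta$ on the unit circle. So its coefficients have modulus at most $3^j\beta$.

Let $K=2N+3$, $\Delta=\hat y-f$ and $\epsilon=(\rho/M^6)^K$. Suppose that $|\Delta|\le\epsilon$ on at least half of $[-\rho,\rho]^D$.

Let $\Delta_j$ be the homogeneous part of degree $j$ in the Taylor series of $\Delta$. Cauchy's estimate gives $|\Delta_j(Z)|\le M(M\|Z\|_\infty)^j$. Since $M\rho\le\frac12$, the polynomial $P=\sum_{j\le2K}\Delta_j$ differs from $\Delta$ by at most $M(M\rho)^{2K}$ on the cube.

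Apply the first inequality to $P$, and the second to $t\mapsto P(t\rho v)$. For real $v$ with $\|v\|_\infty\le1$, we get

$$
|\Delta_K(v)|\le(24D)^{2K}\rho^{-K}\big(\epsilon+M(M\rho)^{2K}\big).
$$

The polarization identity

$$
\nabla^K\Delta(0)[v_1,\dots,v_K]=2^{-K}\sum_{s\in\{\pm1\}^K}s_1\cdots s_K\,\Delta_K\Big(\sum_is_iv_i\Big)
$$

costs a further factor $K^K$. We have $7\le K\le n+1\le M$, $24D\le M$ and $\rho\le M^{-8}$. Therefore

$$
\|\nabla^K\Delta(0)\|\le M^{3K}\big(M^{-6K}+M^{2K+1}\rho^K\big)\le M^{-3K}(1+M)<M^{-2K}.
$$

But Theorem 4.4 gives $\|\nabla^K\Delta(0)\|\ge|g_N|d^{-K}\ge M^{-2K}$, a contradiction. ∎

### A.7 Proof of Theorem 5.4

**Part (a).** Let $R=-\Sigma/\sigma^2$ and $E_a=I+R+\dots+R^a$. After $l$ layers, with $j=\Lambda_l$, example $i$ will hold $x_i$, $R^jx_i$ and $E_jx_i$. Put $b=2j+1=3^l$. Then

$$
R^b=R^j\,R\,R^j,\qquad R+\dots+R^b=E_j\,R+(E_j-I)\,R\,R^j .
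$$

Each of the three products has the form (9), up to a scalar. Since $E_{a+b}=E_a+(R+\dots+R^b)R^a$, three heads turn any stored pair $(R^av,E_av)$ into $(R^{a+b}v,E_{a+b}v)$.

The examples apply this with $v=x_i$, which maintains the invariant. The query applies it with $v=x$ and with $v=\alpha$, using its first step to read $\alpha$. Six heads suffice. The output is

$$
\hat y=\sigma^{-2}\big\langle x+R^{N/2}x,\ E_{N/2-1}\alpha\big\rangle=\sigma^{-2}x^\top E_{N-1}\alpha=x^\top(I-R^N)(\Sigma+\sigma^2I)^{-1}\alpha .
$$

**Part (b).** Expand the inverses and the logarithm of the determinant in (3). The Taylor polynomial of $f$ of degree $2N+2$ is then a polynomial in $\lambda$, in $\operatorname{tr}\Sigma^j$ for $j\le N+1$, and in $\alpha^\top\Sigma^j\alpha$ and $x^\top\Sigma^j\alpha$ for $j<N$.

The construction of Appendix A.5 gives the last two families after $L$ layers. One more layer sends the query $\lambda=\sum_iy_i^2$ and the traces

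$$
\operatorname{tr}\Sigma^{a+b+1}=\sum_i\langle\Sigma^ax_i,\Sigma^bx_i\rangle,\qquad a,b\le N/2 .
$$

These are $N+2$ numbers. The read-out evaluates the Taylor polynomial. ∎

### A.8 Proof of Lemma 5.5

A standard transformer is a composition of $O(L)$ operations on vectors of dimension at most $B^C$. Each is an affine map, an entrywise product, an entrywise activation, a row-wise softmax or a normalization, with the remaining entries carried along. On the zero prompt, all their inputs are real and of magnitude at most $B^C$.

Each operation is holomorphic and $B^C$-Lipschitz in the sup norm on a complex ball of radius $B^{-C}$ around that input. This is clear for affine maps and products. The other cases are as follows.

- The activations are holomorphic with at most linear growth on the strip $|\operatorname{Im}z|\le1$.
- Changing the logits of a softmax by complex numbers of modulus at most $\frac14$ multiplies its denominator by a number within $e^{1/4}-1<\frac12$ of $1$.
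- The quantity under the square root in a normalization is at least $1/B$ at the real input. On a ball of radius $B^{-C}$ it changes by at most $1/(2B)$.

Chaining these estimates gives $B^{CL}$-regularity.

For (3), take $\|Z\|_\infty\le B^{-C}$ with $C$ large. Then $\|\Sigma\|_{\rm op}\le\sigma^2/2$, $|\ell_\sigma-1|\le\frac12$ and $|x^\top(\Sigma+\sigma^2I)^{-1}\alpha|\le1$ for all $\sigma\in[1/B,B]$. So $f$ is holomorphic there and $|f|\le3$. The bound on $g_k$ follows from its formula. ∎

### A.9 Proof of Theorem 5.6

**Upper bound.** Take $T=\sigma=1$ in Theorem 5.4(a), and let every token run the same six heads. The error on $\mathcal P$ is at most $2^{-N}$, which is at most $\epsilon$ once $3^L-1\ge\log_2(1/\epsilon)$.

This network is a standard transformer. Since $\operatorname{GELU}(z)-\operatorname{GELU}(-z)=z$, a gated MLP computes linear maps and products exactly. It can therefore move the attention outputs into place, clear the scratch coordinates, and form the final inner product. All dimensions are $O(d)$. All weights, and all states on the zero prompt, are $O(1)$.

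**Lower bound.** Consider an admissible network of depth $L$. If $L>\frac\gamma3\log_3d-1$, we are done. Otherwise $N^3\le d^\gamma/27$ and $2N+2\le d\le n$, so (5) holds with $k=N$.

By Lemma 5.5, Theorem 5.3 applies with $M=d^{CaL}$. The cube of radius $M^{-8}$ lies in $\mathcal P$, so $\epsilon>M^{-14(2N+3)}$. Using $L\le\log d$, we obtain

$$
\log(1/\epsilon)\le Ca\,L\,3^L\log d\le Ca\,3^L\log^2d .
$$

Taking logarithms to base $3$ completes the proof. ∎
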